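# Curved Strategy Sets, Evolutionary Stability and the Number of Gradient Attractors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the shape of a compact convex strategy set, of dimension $n\ge2$, limits the number of stable outcomes of symmetric two-person games with bilinear payoffs. In partnership games on an ellipsoid, gradient dynamics has at most two attracting points. We prove that every other such set carries a partnership game with at least three. If its boundary is of class $C^3$, it carries one with at least $n/2-6$. The linear order is sharp, and $C^{1,1}$ smoothness does not suffice. Evolutionary stable points behave differently: if the set is defined by a function whose Hessian is sufficiently close to the identity, no bilinear game has more than two of them.

*Key words:* evolutionary stability, invasion barriers, gradient dynamics, equilibrium selection, ellipsoids, quadratic programming.

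*JEL classification:* C61, C62, C72.

## 1. Introduction

Two tasks are taken up below. The *first* is to identify the compact convex strategy sets on which gradient dynamics leaves partners with the fewest possible outcomes. The *second* is to measure what happens on all the other smooth ones.

The background is equilibrium selection. Flåm (2002) extends evolutionary stability from the simplex of mixed strategies to arbitrary closed convex sets, and shows that evolutionary stable (ES) points attract the projected gradient flow. A stability test selects well only if few equilibria pass it. On a simplex, exponentially many can pass, even when the players have identical interests; see Broom, Cannings and Vickers (1993) and Bomze, Schachinger and Ullrich (2018). Other shapes occur as well. For instance, Iqbal and Abbott (2026) study evolutionary stability in a quantum game whose strategies are represented in a ball.

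On a ball there is much less multiplicity. It follows from Martínez (1994) that a quadratic function has at most two strict local maxima there; see also Wang and Xia (2020). Once the strategy set is allowed to vary, two questions arise: *Which sets share this property of the ball? And how many outcomes must the others admit?*

For compact sets, the answer to the first question is ellipsoids only (Theorem 2). The second has an abrupt answer. Any $C^3$ departure from an ellipsoid, however slight, permits a number of attractors proportional to the dimension (Theorem 3). These attractors need not be ES. Indeed, near the ball there are never more than two ES points (Theorem 1).

We know of no earlier converse to the bound of Martínez. The closest results in spirit characterize round spheres through the behavior of distance functions (Banchoff 1970, Nomizu and Rodríguez 1972). Our proofs use John's (1948) theorem on minimal ellipsoids and the Maschke–Pick–Berwald characterization of quadrics (Nomizu and Sasaki 1994).

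Section 2 grades stability by the invasion barrier and proves the upper bound. Section 3 characterizes ellipsoids. Section 4 treats smooth sets. Section 5 shows by examples what the hypotheses are needed for.

## 2. Evolutionary Stability on Curved Sets

A *body* is a compact convex set $X\subset\mathbb R^n$, $n\ge2$, with nonempty interior. A *quadratic* is a polynomial of degree at most two. In a *bilinear game* on $X$, strategy $y$ earns
$$\pi(y,x)=\langle y,F(x)\rangle,\qquad F(x)=Ax+b,$$
against strategy $x$. A point $\bar x\in X$ is an *equilibrium* if $\langle F(\bar x),x-\bar x\rangle\le0$ for all $x\in X$.

When $A$ is symmetric we speak of a *partnership game*. Adding the strategically irrelevant term $\langle b,x\rangle$ then gives both players the same payoff.

**Definition 1.** (Stability with a given barrier) *Let $0<\varepsilon\le1$ and $x^\varepsilon:=(1-\varepsilon)\bar x+\varepsilon x$. The point $\bar x\in X$ is **$\varepsilon$-stable** if $\pi(\bar x,x^\varepsilon)>\pi(x,x^\varepsilon)$ for all $x\in X\setminus\{\bar x\}$ near $\bar x$. Equivalently,*
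$$\langle F(\bar x),d\rangle+\varepsilon\langle d,Ad\rangle<0\quad\text{for all small }d\ne0\text{ with }\bar x+d\in X.\tag{1}$$

Thus $\bar x$ repels every nearby mutant that holds the population share $\varepsilon$. The $1$-stable points are the ES points of Flåm (2002). On a polytope the value of $\varepsilon$ is immaterial, because $X$ is locally a cone. On a curved set it matters. The grading follows Cressman's (2009) neighborhood superiority, where the share $1/2$ is also distinguished.

Property (1) is local and is preserved by affine changes of coordinates. It also survives when $X$ is replaced by a convex subset containing $\bar x$.

**Proposition 1.** (Position of stable points) *An $\varepsilon$-stable point is an equilibrium, and it is $\varepsilon'$-stable for $0<\varepsilon'<\varepsilon$. If $x_1\ne x_2$ are $\varepsilon$-stable, the segment $[x_1,x_2]$ cannot be prolonged within $X$.*

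**Proof.** For the first assertion replace $d$ in (1) by $td$, where $0<t\le1$. For the second let $d=x_2-x_1$. Adding the two equilibrium inequalities gives $\langle d,Ad\rangle\ge0$. If the segment could be prolonged beyond $x_1$, then $\langle F(x_1),d\rangle=0$, and (1) would give $\langle d,Ad\rangle<0$. □

**Theorem 1.** (At most two stable points on nearly round sets) *Let the body $X$ equal $\{G\le0\}$, where $G\in C^2(\mathbb R^n)$ and all eigenvalues of $\nabla^2G$ lie in $[1,\rho]$. If $\rho^8\le2\varepsilon$, then every bilinear game on $X$ has at most two $\varepsilon$-stable points. In particular, there are at most two ES points when $\rho^8\le2$, and at most two $\frac12$-stable points on any ellipsoid.*

**Proof.** Suppose $x_1,x_2,x_3$ are distinct and $\varepsilon$-stable. By Proposition 1 they span a plane and lie on the relative boundary of the corresponding section of $X$. Restricting $G$ and the game to that plane, we may assume $n=2$.

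Put $\nu_i=\nabla G(x_i)$. Then $F(x_i)=\lambda_i\nu_i$ with $\lambda_i\ge0$. Some $\lambda_i$ is positive, since otherwise $F\equiv0$. Below, $\{i,j,l\}=\{1,2,3\}$. Define
$$d_{ij}=\|x_i-x_j\|,\qquad S_{ij}=\langle\nu_i,x_i-x_j\rangle .$$
Taylor's formula gives $d_{ij}^2/2\le S_{ij}\le\rho\, d_{ij}^2/2$. The vector
$$u_i=S_{il}(x_j-x_i)-S_{ij}(x_l-x_i),$$
defined up to sign, is nonzero and tangent to the boundary at $x_i$. Expanding (1) to second order along the boundary yields
$$2\varepsilon\langle u_i,Au_i\rangle\le\rho\lambda_i\|u_i\|^2.\tag{2}$$
We shall divide (2) by $S_{ij}S_{il}$ and sum over $i$.

On the left, use $A(x_j-x_i)=\lambda_j\nu_j-\lambda_i\nu_i$. In $\langle u_i,Au_i\rangle/(S_{ij}S_{il})$ the coefficient of $\lambda_i$ is zero, and that of $\lambda_j$ is $S_{il}S_{ji}/S_{ij}-S_{ji}+S_{jl}$. Hence
$$\sum_i\frac{\langle u_i,Au_i\rangle}{S_{ij}S_{il}}
=\sum_j\lambda_j\left(\frac{S_{il}S_{ji}}{S_{ij}}+\frac{S_{li}S_{jl}}{S_{lj}}\right)\ge\frac\Lambda\rho,
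\qquad\Lambda:=\sum_j\lambda_jd_{il}^2>0.\tag{3}$$

For the right side, place the origin at the center of the circle through the three points, and let $R$ be its radius. The function $H=G-\frac12\|x\|^2$ has a $(\rho-1)$-Lipschitz gradient. It takes equal values at the three points, so by Rolle's theorem $\nabla H$ is radial at three or more points of the circle.

If $\|\nabla H\|>(\rho-1)R$ held on the whole circle, the direction of $\nabla H$ would turn strictly more slowly than the radius. It would then have winding number zero and be radial exactly twice. So $\|\nabla H\|\le(\rho-1)R$ somewhere on the circle, and therefore $\|\nabla H\|\le3(\rho-1)R$ on all of it. Thus $\|\nu_i\|\le(3\rho-2)R$.

The triangle has area $\Delta=d_{12}d_{23}d_{31}/(4R)$, and $\|u_i\|=2\Delta\|\nu_i\|$. Consequently
$$\sum_i\frac{\lambda_i\|u_i\|^2}{S_{ij}S_{il}}\le(3\rho-2)^2\Lambda.\tag{4}$$
Together, (2), (3) and (4) give $2\varepsilon\le\rho^2(3\rho-2)^2$. For $\rho>1$ the right side is less than $\rho^8$, a contradiction.

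For $\rho=1$ we get $\varepsilon=1/2$, with equality in (2) for each $i$. Now $X$ is a disc, and every chord $d$ from $x_i$ satisfies $\langle\nu_i,d\rangle=-\|d\|^2/2$. So (1) says that $\langle d,Ad\rangle/\|d\|^2<\lambda_i$ for all short chords, while equality holds in the tangent direction. That direction is therefore a strict local maximizer of the quotient. A quadratic form in two variables has at most one such direction, up to sign. But three distinct points of a circle cannot have parallel tangents. □

For symmetric $A$ and $\rho=1$ this is the bound of Martínez. Theorem 1 removes the symmetry and, for $\varepsilon>1/2$, allows the set to vary.

## 3. Gradient Dynamics and Ellipsoids

Consider the gradient flow
$$\dot x=P_{Tx}[F(x)],\tag{5}$$
where $P_{Tx}$ is the projection onto the tangent cone of $X$ at $x$. Solutions exist, are unique, and depend continuously on the initial point (Nagurney and Zhang 1996). By an *attractor* we mean an asymptotically stable rest point. Let
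$$N(X):=\sup\{\text{number of attractors of (5) in a partnership game on }X\}.$$
It is convenient to count sets rather than points.

**Definition 2.** (Peaks) *Let $f$ be continuous on a closed subset $Z$ of a Euclidean space. A **peak** of $f$ on $Z$ is a nonempty compact set $P\subseteq Z$ such that $f$ is constant on $P$ and strictly smaller on the rest of some $Z$-neighborhood of $P$. We say that $f$ **has $k$ peaks** if it has $k$ pairwise disjoint ones.*

**Proposition 2.** (Persistence of peaks) *Suppose $f$ has $k$ peaks on $Z$.*

(i) *If continuous functions converge to $f$ locally uniformly on $Z$, they eventually have $k$ peaks.*

(ii) *Suppose $f$ and $g\ge0$ are continuous on a closed set $W$, and $Z=\{x\in W:g(x)=0\}$. Then $f-Kg$ has $k$ peaks on $W$ for all large $K$.*

**Proof.** Surround the peaks $P_i$ by disjoint compact neighborhoods $V_i$, taken in $Z$ for (i) and in $W$ for (ii). Choose them so small that $P_i$ is the set of maximizers of $f$ on $V_i\cap Z$. In either case, the maximizers on $V_i$ of the modified functions can accumulate only in $P_i$. Eventually they lie in the relative interior of $V_i$, and then they form a peak. □

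**Proposition 3.** (Attractors and peaks) *In a partnership game put $Q(x)=\frac12\langle x,Ax\rangle+\langle b,x\rangle$. The $\frac12$-stable points are the strict local maximizers of $Q$ on $X$, and every attractor is such a point. Moreover, $N(X)\ge k$ iff some quadratic has $k$ peaks on $X$.*

**Proof.** For $\varepsilon=1/2$ the left side of (1) equals $Q(\bar x+d)-Q(\bar x)$. Along (5) we have $\frac d{dt}Q(x)=\|\dot x\|^2$ almost everywhere, so an attractor is a strict local maximizer. Conversely, by LaSalle's invariance principle, a strict local maximizer that is isolated among the equilibria is an attractor.

Now let $Q$ have $k$ peaks. Every equilibrium $x$ equals $P_X(z)$, where $z=x+F(x)$ solves
$$z-P_X(z)-AP_X(z)=b.$$
The left side is Lipschitz in $z$, and $z$ stays bounded when $b$ does. By the area formula (Evans and Gariepy 1992), almost every $b$ gives finitely many solutions. Move $b$ slightly to such a value. By Proposition 2(i) there are still $k$ peaks. They consist of equilibria, so they are finite sets, and their points are attractors. □

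It follows that $N(X)$ is an affine invariant and does not depend on the inner product used in (5). Also $N(X)\ge2$, because the square of a nonconstant affine function vanishing at an interior point has two peaks.

**Theorem 2.** (Characterization of ellipsoids) *For a body $X$ the following are equivalent:*

(a) *$X$ is an ellipsoid;*

(b) *every bilinear game on $X$ has at most two $\frac12$-stable points;*

(c) *$N(X)=2$.*

**Proof.** Theorem 1 gives (a) ⇒ (b), and Proposition 3 gives (b) ⇒ (c).

Suppose $X$ is not an ellipsoid. Choose coordinates in which the unit ball is the ellipsoid of least volume containing $X$. Let $Z$ be the set of unit vectors in $X$. By John (1948) there are finitely many $z_i\in Z$ and $c_i>0$ with $\sum c_iz_i=0$ and $\sum c_iz_iz_i^T=I$. Hence $Z$ lies in no hyperplane. Nor is $Z$ the whole sphere.

Project stereographically from a point $z_0\in Z$. The image of $Z\setminus\{z_0\}$ is a proper subset of $\mathbb R^{n-1}$ with full affine hull, so it is not an affine subspace. Some line therefore meets it twice without being contained in it. Going back to the sphere, we obtain a circle $\Gamma$ that contains three points $z_1,z_2,z_3$ of $Z$ and a point $p\notin Z$.

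Choose further points $a_1,\dots,a_4\in\Gamma$, and label so that the cyclic order is
$$p,\ z_1,\ a_1,\ a_2,\ z_2,\ a_3,\ a_4,\ z_3 .$$
Let $f$ be a product of two affine functions whose zero sets in the plane of $\Gamma$ are the lines $a_1a_2$ and $a_3a_4$. Fix its sign so that, on $\Gamma$, it is nonpositive exactly on the arcs $[a_1,a_2]$ and $[a_3,a_4]$.

The sets $Z\cap[p,a_1]$, $Z\cap[a_2,a_3]$ and $Z\cap[a_4,p]$ are compact and disjoint. On each of them the maximum of $f$ is positive, and it is attained only away from the ends of the arc. So $f$ has three peaks on $Z\cap\Gamma$.

Finally, the quadratic
$$g(x)=1-\|x\|^2+\operatorname{dist}(x,\operatorname{aff}\Gamma)^2$$
is nonnegative on $X$ and vanishes there exactly on $Z\cap\Gamma$. Propositions 2(ii) and 3 give $N(X)\ge3$. □

## 4. Smooth Strategy Sets

For smooth bodies in high dimension, three is far from the truth. We shall magnify the boundary near one point and build the peaks from its cubic term. Put $m=n-1$.

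**Proposition 4.** (A nontrivial cubic term) *Let $n\ge3$, and let $X$ be a body with $C^3$ boundary that is not an ellipsoid. There are affine coordinates $(\xi,z)\in\mathbb R^m\times\mathbb R$ in which $X$ is given near the origin by*
$$z\ge h(\xi)=\|\xi\|^2-C(\xi)+o(\|\xi\|^3),\tag{6}$$
*where $C$ is a cubic form not divisible by $\|\xi\|^2$.*

This is the Maschke–Pick–Berwald theorem. We include a proof to show that three derivatives suffice.

**Proof.** The boundary has points with definite second fundamental form, for instance any point farthest from the origin. Near such a point it is the graph of a function $h$ with positive definite Hessian. Suppose the assertion fails. Then at each point of every such graph the second order Taylor term divides the third order one. With subscripts denoting derivatives of $h$, this means
$$h_{ijk}=\ell_ih_{jk}+\ell_jh_{ik}+\ell_kh_{ij}$$
for some vector $\ell$ depending on the point.

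Contracting with the inverse Hessian gives $\nabla\log\det\nabla^2h=(m+2)\ell$. So the positive $C^1$ function $\phi=(\det\nabla^2h)^{-1/(m+2)}$ satisfies
$$\phi h_{ijk}+\phi_ih_{jk}+\phi_jh_{ik}+\phi_kh_{ij}=0.\tag{7}$$
Use $p=\nabla h$ as local coordinates, ranging over a small box. Then (7) reads
$$d(\phi h_{ij})=-\phi_i\,dp_j-\phi_j\,dp_i .$$
Taking $i=j$ shows that $\phi_i$ depends only on $p_i$. For $i\ne j$, integration around coordinate rectangles shows that every difference quotient of $\phi_i$ equals every difference quotient of $\phi_j$. Hence $\phi=\kappa h+a$ for a constant $\kappa$ and an affine function $a(\xi)$.

Equation (7) now says that all third derivatives of $\frac\kappa2h^2+ah$ vanish. The graph is thus locally a regular piece of a quadric $\mathcal S$. Since its second fundamental form is definite there, $\mathcal S$ is projectively equivalent to a sphere. So $\mathcal S$ is smooth, with definite second fundamental form everywhere.

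The set of points near which $\partial X$ coincides with $\mathcal S$ is nonempty and open in $\partial X$. At a limit point of this set, the second fundamental form of $\partial X$ is definite by continuity. By what was just shown, $\partial X$ is analytic near that point, and so it still coincides with $\mathcal S$. Hence $\partial X$ is a compact component of $\mathcal S$, and $X$ is an ellipsoid. □

For a cubic form $C$ on $\mathbb R^m$, let $N(C)$ be the supremum of the numbers of peaks on $\mathbb R^m$ of the functions
$$C(\xi)+q(\xi,\|\xi\|^2),\qquad q\text{ a quadratic on }\mathbb R^m\times\mathbb R.\tag{8}$$
Two observations will be used. First, $N(C)$ does not change when a linear form times $\|\xi\|^2$ is added to $C$. Second, if $C$ plus a quadratic in $\xi$ has $k$ peaks on a sphere $\{\xi\in L:\|\xi\|=R\}$ of a subspace $L$, then $N(C)\ge k$. This follows from Proposition 2(ii) with $g=\operatorname{dist}(\xi,L)^2+(\|\xi\|^2-R^2)^2$.

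**Proposition 5.** (Magnification) *Under (6), $N(X)\ge N(C)$.*

**Proof.** Let (8) have $k$ peaks. For $\eta>0$ consider the affine image $X_\eta=\{(\xi,z):(\eta\xi,\eta^2z)\in X\}$. On any fixed bounded set, and for small $\eta$, it is the epigraph of
$$h_\eta(\xi)=\|\xi\|^2-\eta C(\xi)+o(\eta).$$
Let $Q_\eta(\xi,z)=(\|\xi\|^2-z)/\eta+q(\xi,z)$. As $\eta\to0$, the function $Q_\eta(\xi,h_\eta(\xi))$ converges locally uniformly to (8). By Proposition 2(i) it eventually has $k$ peaks, within a fixed bounded set.

On bounded sets $Q_\eta$ is strictly decreasing in $z$ for small $\eta$. Hence these peaks on the graph are peaks on $X_\eta$. Proposition 3 concludes the proof. □

The next two propositions give situations in which each spare dimension yields a peak.

**Proposition 6.** (Peaks from an axis) *Let $v$ be a unit vector and $Y\perp v$ a subspace of dimension $k$. Suppose $C(tv+y)=ct^3$ for all $t\in\mathbb R$ and $y\in Y$, where $c>0$. Then $N(C)\ge k$.*

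**Proof.** We may take $c=1$. Use orthonormal coordinates on $Y$. For positive numbers $a_j,\mu_j$ consider
$$f(t,y)=(t-1)^3-\sum_j\mu_j(y_j-a_j)^2$$
on the part $t>1$ of the sphere $t^2+\|y\|^2=1+\|a\|^2$. Slice this part according to $s=t^2-1=\|a\|^2-\|y\|^2$, and let $\varphi(s)$ be the maximum of $f$ on a slice. Peaks of $\varphi$ in $(0,\|a\|^2)$ give peaks of $f$.

For $\lambda>0$, the point $y_j=\mu_ja_j/(\mu_j+\lambda)$ maximizes $-\sum_j\mu_j(y_j-a_j)^2-\lambda\|y\|^2$ over $Y$. It therefore maximizes $f$ on the slice
$$s(\lambda)=\sum_ja_j^2\left[1-(1+\lambda/\mu_j)^{-2}\right].$$
Here $s(\lambda)$ increases from $0$ to $\|a\|^2$. Differentiation gives
$$\varphi'(s(\lambda))=\gamma(s(\lambda))-\lambda,\qquad
\gamma(s):=\frac{3(\sqrt{1+s}-1)^2}{2\sqrt{1+s}}.\tag{9}$$
The function $\gamma$ is increasing, and $\gamma(s)\sim\frac38s^2$ as $s\to0$. It suffices to find $\lambda_1<\dots<\lambda_{2k}$ at which (9) has the signs $+,-,\dots,+,-$.

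We add the terms of $s(\lambda)$ one at a time, starting from the empty sum. At any stage $s(\lambda)=O(\lambda)$, so (9) is negative at some $\lambda_0>0$ below all points chosen so far. Add a term with $a_j^2=\tau$ and $\mu_j=\tau^2/8$. It changes $s(\lambda)$ by at most $\tau$. For small $\tau$, the signs at $\lambda_0$ and at the earlier points are therefore kept.

At $\lambda=\tau^2/8<\lambda_0$ we have $s(\lambda)\ge3\tau/4$. So there (9) is at least $\left(\frac{27}{128}-\frac18+o(1)\right)\tau^2>0$. Each term thus supplies one more pair of signs $+,-$. □

Write $C(\cdot,\cdot,\cdot)$ for the symmetric trilinear form with $C(\xi,\xi,\xi)=C(\xi)$.

**Proposition 7.** (Peaks from a plane) *Let $T$ be a plane with orthonormal basis $v,w$, and let $Y\perp T$ have dimension $k$. Suppose $C(\omega)=C(\omega,\omega,y)=0$ for all $\omega\in T$ and $y\in Y$. If $C(v,\cdot,\cdot)$ is definite on $Y$, then $N(C)\ge k+1$.*

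**Proof.** Choose linear coordinates $y_j$ on $Y$ that diagonalize both $C(v,\cdot,\cdot)$ and $C(w,\cdot,\cdot)$. With $\omega(\theta)=v\cos\theta+w\sin\theta$ we then have
$$3C(\omega(\theta),y,y)=\sum_jr_j\cos(\theta-\theta_j)\,y_j^2,\qquad r_j>0.$$
Near the circle $y=0$, parametrize the unit sphere of $T\oplus Y$ by $\xi=\sqrt{1-\|y\|^2}\,\omega(\theta)+y$. Given an angle $\theta_0$ and positive numbers $a_j,\mu_j,\eta$, consider
$$C(\xi)+\eta^2\langle\omega(\theta_0),\xi\rangle+\sum_j\left[2\eta a_jy_j-(r_j+\mu_j)y_j^2\right].$$
Substitute $y=\eta\sigma$, divide by $\eta^2$, and let $\eta\to0$. The locally uniform limit is
$$\cos(\theta-\theta_0)+\sum_j\Big[2a_j\sigma_j-\big(\mu_j+r_j(1-\cos(\theta-\theta_j))\big)\sigma_j^2\Big].$$
This is strictly concave in $\sigma$, with maximum
$$\varphi(\theta)=\cos(\theta-\theta_0)+\sum_j\frac{a_j^2}{\mu_j+r_j(1-\cos(\theta-\theta_j))}.\tag{10}$$
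By Proposition 2(i), it suffices to make $\varphi'$ change from $+$ to $-$ at least $k+1$ times around the circle.

Start with the cosine alone, choosing $\theta_0$ so that its derivative is nonzero at $\theta_1,\dots,\theta_k$. It has one such sign change. We add the other terms one at a time. Throughout we keep a finite set of test points that contains $\theta_1,\dots,\theta_k$, avoids the zeros of $\varphi'$, and exhibits the sign changes obtained so far.

To add term $j$, suppose $\varphi'(\theta_j)>0$; the other case is symmetric. First insert a test point $\theta_j+\delta$, before the next one, at which $\varphi'>0$. Then take $\mu_j=\tau^2$ and $a_j^2=c\tau^3$. The derivative of the new term vanishes at $\theta_j$. As $\tau\to0$, it tends to zero at every other test point, while its value at $\theta_j+\tau$ tends to $-cr_j/(1+r_j/2)^2$.

Choose $c$ large and then $\tau$ small. All signs at the test points are kept, and $\varphi'(\theta_j+\tau)<0$. Adjoining this point gives one more change from $+$ to $-$. □

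It remains to see that one of these two situations always occurs with a large $Y$.

**Theorem 3.** (Two attractors or linearly many) *Let $X\subset\mathbb R^n$ be a body with $C^3$ boundary. If $X$ is an ellipsoid, then $N(X)=2$. Otherwise*
$$N(X)\ge\max\left\{3,\ \frac n2-6\right\}.$$

**Proof.** By Theorem 2 we may assume that $X$ is not an ellipsoid and that $n\ge13$. Take $C$ from Proposition 4. By Proposition 5 it suffices to show $N(C)\ge(m-11)/2$.

For a unit vector $v$ define a symmetric bilinear form on $\mathbb R^m$ by
$$B_v(y,y')=3C(v,y,y')-C(v)\langle y,y'\rangle .$$
Note that $B_{-v}=-B_v$. The homogeneous polynomial
$$\det\left[3\|v\|^2C(v,\cdot,\cdot)-C(v)I\right]$$
is congruent to $(-C(v))^m$ modulo the irreducible polynomial $\|v\|^2$. Since $\|v\|^2$ does not divide $C$, the determinant is not identically zero. Thus $B_v$ is nonsingular for a dense set of unit vectors $v$.

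*Case 1: some $B_v$ has at least three positive and three negative eigenvalues.* This condition is open, so we may take $B_v$ nonsingular. The space $v^\perp$ contains a four-dimensional subspace on which $B_v$ has signature $(2,2)$. The unit vectors $w$ of that subspace with $B_v(w,w)=0$ form a connected set, symmetric about the origin. The odd function $w\mapsto B_w(v,v)$ must vanish at one of them. For this $w$,
$$C(\alpha v+\beta w)=\big(\alpha C(v)+\beta C(w)\big)(\alpha^2+\beta^2).$$
Hence the cubic form
$$\tilde C(\xi)=C(\xi)-\langle C(v)v+C(w)w,\xi\rangle\|\xi\|^2$$
vanishes on $T=\operatorname{span}\{v,w\}$.

The form $B_v$ is definite on a subspace of dimension at least $m/2$. Within that subspace impose the five linear conditions
$$y\perp v,\quad y\perp w,\quad C(v,v,y)=C(v,w,y)=C(w,w,y)=0.$$
On the resulting space $Y$ we have $\tilde C(\omega,\omega,y)=0$ for $\omega\in T$, and $3\tilde C(v,y,y)=B_v(y,y)$. Proposition 7 gives $N(C)=N(\tilde C)\ge m/2-4$.

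*Case 2: every $B_v$ has at most two positive or at most two negative eigenvalues.* These alternatives define two closed sets, which cover the unit sphere and are exchanged by $v\mapsto-v$. By connectedness they meet on every great circle. So the symmetric algebraic set
$$\Sigma=\{v:\|v\|=1,\ \operatorname{rank}B_v\le4\}$$
meets every great circle. Its dimension is therefore at least $m-2$. Otherwise, projection from a point outside $\Sigma$ onto the corresponding equator would reveal a great circle missing $\Sigma$.

By semialgebraic stratification (Bochnak, Coste and Roy 1998), $\Sigma$ contains a smooth manifold of dimension $m-2$ on which the rank is constant. Fix a point $v_0$ of it, with tangent space $L$. Along this manifold the kernel of $B_v$ varies smoothly. Differentiating $B_v(y,y)=0$ along a section $y$ of the kernel gives
$$C(u,y,y)=C(v_0,v_0,u)\|y\|^2\qquad(u\in L,\ y\in\ker B_{v_0}).$$
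Consequently $C$ vanishes on
$$Y_0=L\cap\ker B_{v_0}\cap\ker C(v_0,v_0,\cdot),\qquad\dim Y_0\ge m-7.$$

Now take a unit vector $v$ with $B_v$ nonsingular. After replacing $v$ by $-v$ if necessary, $B_v$ is negative definite on a subspace of codimension at most two. Intersect that subspace with $Y_0$, $v^\perp$ and $\ker C(v,v,\cdot)$. The result has dimension $d\ge m-11$.

Let $-c<0$ be a median eigenvalue of $B_v$ on this space. Order an orthonormal eigenbasis by eigenvalue, and pair its $i$th vector with its $(d+1-i)$th. The span of each pair contains a unit vector $y$ with $B_v(y,y)=-c$. These vectors span a space $Y$ of dimension $\lceil d/2\rceil$ on which $B_v(y,y)=-c\|y\|^2$. For $y\in Y$,
$$C(tv+y)=C(v)t^3+(C(v)-c)\,t\|y\|^2=ct^3+(C(v)-c)\,t\,\|tv+y\|^2 .$$
The last term can be removed without changing $N(C)$. Proposition 6 gives $N(C)\ge(m-11)/2$. □

## 5. Examples

The first two examples compare the notions of stability. The other three concern the sharpness of Theorems 2 and 3.

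**Example 1.** (*The share one half is critical*) Let $X$ be the unit ball and $F(x)=x$. At a boundary point $\bar x$, every feasible $d$ satisfies $\langle\bar x,d\rangle\le-\|d\|^2/2$. So the entire sphere is $\varepsilon$-stable for each $\varepsilon<1/2$. Theorem 1 thus has no counterpart below one half.

**Example 2.** (*Many attractors, at most two ES points*) Let $X=\{G\le0\}$ with
$$G(x)=\tfrac12\|x\|^2+\tfrac1{20}\sqrt{1+x_1^2}-1 .$$
This body has analytic boundary and is not an ellipsoid. Here $\rho=21/20$, so $\rho^8<2$. By Theorem 1, no bilinear game on $X$ has three ES points. By Theorem 3, some partnership game on $X$ has at least $n/2-6$ attractors. Thus "ES" cannot replace "$\frac12$-stable" in Theorem 2, and evolutionary stability can be far more selective than gradient dynamics.

**Example 3.** (*Linear growth is the correct order*) Let $p(t)=(1-t^2)(4+t)$, which is concave on $[-1,1]$, and let
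$$X=\{(t,y)\in[-1,1]\times\mathbb R^{n-1}:\|y\|^2\le p(t)\}.$$
The boundary is analytic, and $X$ is not an ellipsoid. We claim $N(X)\le7n-3$. By Propositions 2(i) and 3 it suffices to bound the number of equilibria for fixed $A$ and almost every $b$.

For almost every $b$ there is at most one interior equilibrium. Boundary equilibria $x=(t,y)$ solve
$$\lambda\left(-\tfrac12p'(t),\,y\right)-Ax=b,\qquad\|y\|^2=p(t).\tag{11}$$
Regard the left side of the first equation as a map from $\partial X\times\mathbb R$ to $\mathbb R^n$, and let $A'$ be the $y$-block of $A$. By Sard's theorem, almost every $b$ is a regular value. Almost every $b$ also avoids the image of the null set where $\lambda$ is an eigenvalue of $A'$.

For such $b$, eliminate $y$ by inverting $\lambda I-A'$, and clear denominators. Two equations in $(t,\lambda)$ remain, of bidegrees at most $(2,n)$ and $(3,2n-2)$. Distinct boundary equilibria give distinct nonsingular common zeros. By Bézout's theorem on $\mathbb P^1\times\mathbb P^1$, there are at most $3n+2(2n-2)=7n-4$ of these.

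So the least value of $N$ among $C^3$ bodies other than ellipsoids lies between $n/2-6$ and $7n-3$. We have not determined the best constant.

**Example 4.** (*An egg*) Let
$$X=\{(t,y):\|y\|^2+t^2+3\max(t,0)^2\le1\}\subset\mathbb R^n .$$
This strictly convex body consists of two half-ellipsoids and has a $C^{1,1}$ boundary. In any bilinear game, a $\frac12$-stable point with $t>0$ is $\frac12$-stable on one of the two ellipsoids, and a point with $t<0$ is so on the other. A point with $t=0$ is $\frac12$-stable on the equatorial ball. Each group has at most two members, by Theorem 1, or by Proposition 1 when the equator is a segment. Hence $3\le N(X)\le6$ in every dimension.

Theorem 3 therefore fails for $C^{1,1}$ boundaries. Whether it holds for $C^2$ boundaries is left open.

**Example 5.** (*Boundedness is needed*) Let $X=\{(t,y)\in\mathbb R^2:y\ge e^t\}$, and suppose a quadratic $Q$ has three strict local maximizers on $X$. By the argument of Proposition 1, they lie on the boundary. The derivative of $Q(t,e^t)$ then has at least five zeros without vanishing identically. But it is a linear combination of $1,t,e^t,te^t,e^{2t}$, and a nonzero such combination has at most four real zeros. So every partnership game on this set has at most two attractors, although its boundary is not a conic.
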